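# The Price of Purity in Reverse-Mode AD without Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smeding and Vákár proved that CHAD computes gradients with a constant overhead, independent of the program, once its environment cotangent is kept in a mutable array. Their purely functional variant loses a logarithmic factor. We show that an unbounded loss is unavoidable for derivative code of polynomial size in a pure call-by-value language without arrays. The result covers all *reverse sweeps*: programs that apply each transposed derivative once, to its complete cotangent, and otherwise combine cotangents only by addition and subtraction. For explicit first-order programs of size $N$, every such sweep has overhead $\Omega(\sqrt{\log N}/\log\log N)$. This holds even if the sweep receives precomputed hints about its input. With hints, we achieve overhead $O(\sqrt{\log N})$ for every first-order program, so the exponent $1/2$ is exact in that setting. Without hints, the best upper bound we know remains $O(\log N)$.

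## 1 Introduction

Reverse-mode automatic differentiation (AD) is expected to slow a program down by a constant factor that depends neither on the input nor on the program. Smeding and Vákár [2024] establish this for CHAD. Sparse cotangents and state passing bring them within a logarithmic factor of the goal. To remove that factor, they replace a persistent tree by a mutable array.

Was this last step forced, or could a better code transformation have stayed pure?

There are reasons to expect a pure solution. The source program is itself pure. Straight-line programs have pure derivatives with constant overhead [Baur and Strassen 1983]. A transformation sees the whole source text and can generate data structures specially for it. Finally, all control flow is known before the reverse pass starts.

We show that `let` and `case` together nevertheless rule it out, in the model of Section 2. Our contributions are:

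- an explicit family of first-order programs whose cotangents are hard to route (Section 4);
- a proof that their pure, array-free, call-by-value reverse sweeps of polynomial size have overhead $\Omega(\sqrt{\log N}/\log\log N)$, whether or not they are generated compositionally (Section 5);
- the bound $\Omega(\sqrt{\log N})$ for first-order sweeps, up to code size $2^{N^{1/3}}$ (Section 5.4);
- a pure implementation of CHAD's monad that, given hints, has overhead $O(\sqrt{\log N})$ on every first-order program (Section 6).

## 2 Pure Reverse Sweeps

We write $[n]=\{0,\dots,n-1\}$. Logarithms and entropies are in base 2.

**Source Language.** We use the first-order language of Smeding and Vákár [2024, Fig. 1]. It has reals, pairs, sums, `let`, `case`, `sign` and primitive operations. Each evaluated syntax node costs 1. The *size* $N$ of $\Gamma\vdash t:\mathbb R$ is its number of syntax nodes plus $|\Gamma|$. Its *work* $W$ on an input is its cost plus $|\Gamma|$. The *overhead* of a derivative program is the supremum, over inputs, of its cost divided by $W$.

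Monadic CHAD accumulates cotangents through three methods, **one**, **scope** and **run**. Smeding and Vákár [2024, §6] prove the following. Suppose that **one** costs $O(1)$ plus the addition it performs, **scope** costs $O(1)$ plus its body, and **run** costs $O(1+|\Gamma|)$ plus its body. Then the gradient costs $O(W)$, with an absolute constant. A mutable array meets these conditions. A persistent tree gives overhead $O(\log N)$.

**Target Language.** The target is the untyped call-by-value $\lambda$-calculus with `let`, pairs and sums, so recursion and recursive data are available. It has two kinds of atoms:

- *Plain atoms* include primal reals and integers. We allow arbitrary unit-cost primitives that map atoms to a plain atom or a Boolean.
- *Cotangents* are produced only by $\underline 0$, $+$, $-$ and the transposed derivatives $D\mathsf{op}^t$.

There is no mutation, laziness or array type. Every evaluation step costs 1, including variable lookup and closure creation. Smeding and Vákár also charge a closure for its free variables; both of our theorems hold under either convention. The size of a target program is its number of syntax nodes. It is *first-order* if it contains no abstraction or application.

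**Reverse Sweeps.** A target program $P$ receives the inputs of $t$ and a seed cotangent $\delta$. It is a *reverse sweep* for $t$ if, on every input, the following hold.

1. $P$ calls $D\mathsf{op}^t$ once for each executed application of a primitive other than $+$, and makes no other such calls. Applications that do not feed into the result may be skipped.
2. The cotangent argument of each call, and each entry of the returned gradient, is the sum prescribed by the chain rule. This is a formal identity in the free abelian group generated by $\delta$ and the results of the calls.

The transpose of $+$ only copies, so it is exempt. CHAD is a reverse sweep under any implementation of its monad that delivers the prescribed formal sums. So is the usual tape algorithm. The definition excludes scaling cotangents outside $D\mathsf{op}^t$, and applying $D\mathsf{op}^t$ separately to the parts of a sum.

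A sweep *with hints* receives one more input, a list of bits that is an arbitrary fixed function of the other inputs. Reading hints costs time, but producing them is free.

**Theorem 1.** *There are an absolute constant $\gamma>0$ and explicit source programs of arbitrarily large size $N$ with the following property. Let $P$ be a reverse sweep for one of them, with or without hints, of size at most $S$, where $S\ge N$.*

*(a) The overhead of $P$ is at least $\gamma\sqrt{\log N}/\log\log S$.*

*(b) If $P$ is first-order and $S\le 2^{N^{1/3}}$, its overhead is at least $\gamma\sqrt{\log N}$.*

**Theorem 2.** *Every source program of size $N$ has a reverse sweep with hints, of size $N^{O(1)}$ and overhead $O(\sqrt{\log N})$. The hints depend only on the branches taken by the source program.*

In particular, no pure implementation of CHAD's monad in this target has program-independent constant overhead, even with polynomially much code specialised to each source program.

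## 3 Key Ideas

**One Decision, Many Scales.** A source program can spend $g$ steps choosing among $2^g$ branches, and then read $\Theta(g)$ variables that all depend on this choice. We place those variables at widely different distances. In the reverse pass, one cotangent must reach $\Theta(g)$ destinations, each on its own time scale and each selected by the same $g$ bits.

**Paying Again at Every Scale.** The source pays for these bits once. Informally, a pure sweep has two options at each scale. It can build an address into a data structure, which must later be traversed. Or it can branch on the same bits again later. Either option costs about $g$ steps, giving $g^2$ in total against $g$ for the source. A program of size $N$ has room for $g\approx\sqrt{\log N}$.

**Separating the Scales.** We must show that one step cannot pay at many scales. A read is assigned to a scale by the age of the object read. Repeated branching is assigned to a scale by the entropy lost when short stretches of the execution trace are joined into longer ones. These losses telescope.

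**Sharing an Inversion.** Code specialised to the source can cheaply replay its variable reads on new data. The reverse pass needs the inverse data movement. For Theorem 2, we obtain many inverse movements from forward replays and a single expensive inversion.

## 4 A Hard Program

Fix a large even $g$, and put
$$G=2^g,\qquad \Delta_k=(4G)^k,\qquad m=\Delta_g,\qquad \mathcal K=\{g/2,\dots,g-1\}.$$
The inputs are a real $x$ and *digits* $b_0,\dots,b_{m-1}\in[G]$. A digit is a value of the complete binary sum type of depth $g$, so branching on it costs $O(g)$.

Let $f$ be a total unary primitive, and read $y_v$ as $x$ when $v\ge m$. The program $t_g$ binds $y_{m-1},\dots,y_0$ in that order by
$$\mathbf{let}\ y_u=f\Big(y_{u+1}+\mathbf{case}\ b_u\ \mathbf{of}\ \Big\{\,j\to\sum_{k\in\mathcal K}y_{u+(G+j)\Delta_k}\Big\}_{j\in[G]}\Big)$$
and returns $y_0$. All subscripts are constants in the program text. Thus
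$$W=O(gm),\qquad N=\Theta(gGm),\qquad \log N=g^2+O(g).\tag{1}$$

Some bound on code size is necessary in Theorem 1. A sweep of size $2^{O(gm)}$ can branch on all digits first and then run straight-line code, with constant overhead.

**Phases.** Draw edges $u\to u+1$ and $u\to u+(G+b_u)\Delta_k$ for $k\in\mathcal K$. Let $c_v$ be the result of the call of $Df^t$ belonging to $y_v$. In a reverse sweep, the argument of that call is
$$s_0=\delta,\qquad s_v=\sum_{u\to v}c_u\quad(0<v<m).$$
Since $s_v$ contains $c_{v-1}$, the calls occur in increasing order of $v$. *Phase* $v$ consists of the steps after call $v-1$, up to and including call $v$. Phase 0 starts at the beginning of the execution.

**Windows.** A *window of level $k$* is an interval $I=[a,a+\Delta_k)\subseteq[m]$ with $\Delta_k\mid a$. A window of level $k+1$ has $4G$ children of level $k$. Let $J(I)$ be the union of the later siblings of $I$. We call $I$ *early* if $k\in\mathcal K$ and $I$ is among the first $2G$ children of its parent. In that case,
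$$V(I)=[a+G\Delta_k,\ a+2G\Delta_k)\ \subseteq\ J(I).$$

**Lemma 3.** *For an early window $I$ of level $k$, the edges from $I$ to $V(I)$ are exactly $u\to u+(G+b_u)\Delta_k$ for $u\in I$. The set of their endpoints determines $b_I=(b_u)_{u\in I}$.*

*Proof.* These edges end in $V(I)$. Edges of smaller scales have length below $\Delta_k$ and end before it. Edges of larger scales have length at least $G\Delta_{k+1}$ and end after it. An endpoint determines $u$ by its residue modulo $\Delta_k$, and then determines $b_u$. ∎

## 5 Lower Bound Proof

Fix a reverse sweep $P$ for $t_g$. Fix the numerical inputs, and choose the digits independently and uniformly. We bound the expected running time.

### 5.1 Step 1: A Short Trace

Apply a one-pass continuation-passing translation [Danvy and Filinski 1992], naming the continuation of each `case` to avoid duplicating it. This preserves the primitive calls and increases size and cost by at most constant factors. The result has the grammar
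$$\begin{aligned}
e&::=\mathbf{let}\ x=\rho\ \mathbf{in}\ e\ \mid\ \mathbf{case}\ y\ \mathbf{of}\ \{x.\,e\mid x.\,e\}\ \mid\ y\,z\ \mid\ \mathbf{halt}\ y,\\
\rho&::=\lambda x.\,e\ \mid\ \langle y,z\rangle\ \mid\ \mathbf{fst}\ y\ \mid\ \mathbf{snd}\ y\ \mid\ \mathbf{inl}\ y\ \mid\ \mathbf{inr}\ y\ \mid\ \mathsf{prim}(\vec y).
\end{aligned}$$

An environment is a chain of immutable *frames*, each holding a value and a pointer to its parent. A variable is an index into this chain, with the current frame at index 0. A closure holds the frame that was current when it was created. Every step creates one frame, which becomes current. For a call, its parent is the frame of the closure. Inputs and hints reside in initial frames.

Let $T$ be the number of steps in phases $0,\dots,m-1$. Note that $T\ge m$.

Each non-initial frame is created by a binder in the program text, and the body of that binder is the code executed next. The grammar gives the following fact.

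> (∗) The binder of a frame is determined by the binder of its parent and the kind of step that created it: a `let`, a left branch, a right branch or a call.

For a call, the body of the parent's binder starts with $\mathbf{let}\ x=\lambda y.\,e$, and the new binder is $y$.

Choose $w=\Theta(\log S)$ so that there are fewer than $2^w$ binders. Call a frame an *anchor* if its depth is congruent to a fixed residue modulo $w$. By averaging, we can choose the residue so that the expected number of anchors created is at most $\mathbb E T/w$. The *current anchor* is the first anchor in the current chain. If it exists, its index is below $w$.

The *trace* of a step records:

- the form of the instruction, distinguishing $\underline0$, $+$, $-$ and $Df^t$, but treating all plain primitives alike;
- the branch taken, if any;
- $\min(d,w)$ for the index $d$ of each operand, omitting the operands of plain primitives;
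- the index of the current anchor, if any;
- whether the new frame is an anchor and, if so, its binder.

Let $Z_v$ be the trace of phase $v$. It is self-delimiting, because a phase ends at its only call of $Df^t$. A step takes $O(\log w)$ bits and an anchor takes $w$ more. Hence
$$\sum_v H(Z_v)=O(\mathbb E T\cdot\log w).\tag{2}$$

### 5.2 Step 2: Decoding a Window

Fix an early window $I$, and write $J=J(I)$ and $V=V(I)$. We describe a decoder that knows $P$, $I$ and $Z_J=(Z_v)_{v\in J}$. It replays the phases in $J$, asking for a few extra bits, and recovers $b_I$.

Classify frames and values by when they were created:

- *old*, if initial or created before the phases of $I$;
- *marked*, if created during the phases of $I$;
- *fresh*, if created during the phases of $J$.

Results of plain primitives contain no cotangents, and count as old whenever they were created.

**An old object points only to old objects, and a marked object points only to marked or old objects.** This is where we use purity and strict evaluation.

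In particular, a chain consists of some number $\varphi$ of fresh frames, then some number $\mu$ of marked frames, then old frames. The decoder maintains:

- all fresh objects and the pointers between them, though not necessarily their binders or numerical contents;
- for each non-fresh value held in a fresh object, either the tag "old" or, if it is marked, a name $z_j$;
- $\min(\mu,w)$ for the chain at the start of $J$ and for the chain of each fresh frame;
- the exact value of $\mu$ for the chain of each fresh anchor.

It begins by asking for $\min(\mu,w)$ for the starting chain. Thereafter, to *ask about* a value known to be non-fresh is to request one bit saying whether it is marked. A positive answer introduces a new name $z_j$. Different names may denote the same value.

We charge each later request to a pair consisting of the current step and a marked object.

1. **Looking up index $d$, when $d<w$ or the current anchor is fresh.** If $d<w$, the trace gives $d$, and $\varphi$ and $\min(\mu,w)$ determine the class of the target frame. If the current anchor is fresh, its recorded binder and (∗) give the current instruction and hence $d$; moreover, $\mu$ is known exactly. In both cases the class of the target frame is known. A fresh frame holds a known entry, and an old frame holds an old value. For a marked frame, ask about its value and charge that frame.

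2. **Any other lookup.** Now $d\ge w$, so the current anchor exists, is not fresh, and precedes the target in the chain. Its class is known, since its index is below $w$. If it is old, the value is old. Otherwise ask about the value and charge the anchor.

3. **Projection or case analysis.** The components of a fresh value are known, and those of an old value are old. For a marked value, ask about the component and charge the value inspected.

4. **Calling a closure.** The chain of a fresh closure is known. For an old closure, $\mu=0$. For a marked closure, request $\min(\mu,w)$ and charge these $O(\log w)$ bits to the closure.

5. **Creating an anchor.** The previous anchor, if present, has index $w$ in the new chain. Its class is known because $\varphi\ge1$. If it is fresh, copy its $\mu$. If it is old or absent, then $\mu<w$ is already known. If it is marked, request $\mu$ and charge these $w$ bits to the previous anchor.

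All other actions build fresh objects from known operands, or return the result of a plain primitive. So the replay maintains the stated information.

Let $A_I$ be the number of bits requested.

**Lemma 4.** $H(b_I\mid Z_J)\le 2\,\mathbb E A_I$.

*Proof.* Let $z_1,\dots,z_p$ be the names introduced, so $p\le A_I$. For a cotangent $z$, let $\bar z\in\mathbb Q^I$ list the coefficients of the generators $c_u$, $u\in I$, in its formal expression. For any other value put $\bar z=0$.

Old values have $\bar z=0$, and so do the results $c_v$ for $v\in J$. The decoder sees every addition and subtraction performed during $J$. It therefore knows a matrix $B\in\mathbb Z^{V\times p}$ such that
$$\bar s_v=\sum_{j=1}^p B_{vj}\,\bar z_j\qquad(v\in V).$$

Take coordinate $u$ of these equations. By Lemma 3, the left side, viewed as a vector indexed by $V$, is the standard basis vector at $u+(G+b_u)\Delta_k$, where $k$ is the level of $I$. Each of these basis vectors thus lies in the column space of $B$.

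That space has dimension at most $p$, so it contains at most $p$ standard basis vectors. The decoder lists them and requests one more bit for each, saying whether its position is an endpoint of an edge from $I$. By Lemma 3, this determines $b_I$.

Given $Z_J$, the answers form a prefix-free code that determines $b_I$ and has length at most $2A_I$. ∎

**Lemma 5.** $\sum_I\mathbb E A_I=O(\mathbb E T\cdot\log w)$, *where the sum is over the early windows of all levels.*

*Proof.* A step can charge only $O(1)$ objects: the frames of its operands, the current anchor, the value it inspects or calls, and the previous anchor if it creates one. This list does not depend on $I$.

A step and an object are charged for $I$ only if the object was created in $I$ and the step lies in $J(I)$. At most one window has this property. Its parent must be the smallest window containing both phases, and $I$ must be the child containing the earlier phase.

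The total charge is therefore $O(\log w)$ per step, plus $w$ per anchor created. The initial requests add $O(\log w)$ for each of at most $m\le T$ windows. ∎

### 5.3 Step 3: Summing over the Scales

Put $X_v=(b_v,Z_v)$ and $X_I=(X_v)_{v\in I}$, and define
$$h_k=\sum_{I\text{ of level }k}H(X_I).$$
Apply the chain rule to the children of each window of level $k+1$, from last to first:
$$h_k-h_{k+1}=\sum_{I\text{ of level }k}\big(H(X_I)-H(X_I\mid X_{J(I)})\big).$$

Every summand is a mutual information, hence nonnegative. For early $I$, data processing and Lemma 4 bound the summand from below by
$$H(b_I)-H(b_I\mid Z_{J(I)})\ \ge\ g\Delta_k-2\,\mathbb E A_I.$$

At each level in $\mathcal K$, the early windows cover half of $[m]$. Summing over these $g/2$ levels gives
$$\frac g2\cdot\frac{gm}2-2\sum_I\mathbb E A_I\ \le\ h_{g/2}-h_g\ \le\ gm+\sum_vH(Z_v).$$
For $g\ge8$ we obtain
$$\sum_vH(Z_v)+2\sum_I\mathbb E A_I\ \ge\ \frac{g^2m}8.\tag{3}$$

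By (2) and Lemma 5, $\mathbb E T=\Omega(g^2m/\log w)$. Comparing with (1) proves Theorem 1(a). ∎

### 5.4 First-Order Sweeps

Suppose that $P$ is first-order. After translation, its only functions are named continuations, and every call site has one statically known callee. Each binder is executed at most once, and all executions respect a fixed linear order on binders.

Now record only the instruction form and the branch taken, so that $\sum_vH(Z_v)=O(\mathbb E T)$. The decoder starts by requesting the binders of the first and last frames created during $I$, using $2w$ bits. It then knows the instruction at every step of $J$. It also knows the class of every frame, from the position of its binder in the linear order. The only further requests are single bits about values read from marked frames, pairs and injections.

Lemma 4 and inequality (3) hold unchanged. There are at most $2m/\Delta_{g/2}=2\sqrt m$ early windows, so the charging argument gives
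$$\sum_IA_I=O(T+w\sqrt m).$$
If $S\le2^{N^{1/3}}$, then $w=O(\sqrt m)$ by (1), and this sum is $O(T)$. Hence $\mathbb E T=\Omega(g^2m)$, proving Theorem 1(b). ∎

## 6 Reaching the Square Root with Hints

We keep the monadic CHAD transformation and implement its monad as a pure state monad. Cotangents of all types are represented as tagged sparse trees, with one recursive addition function.

Put $L=\lceil\log N\rceil$. We may assume that $N$ is large, since persistent trees handle bounded $N$.

With hints, a list of length $n$ can be split into two prescribed subsequences, or cut into prescribed sublists, at cost $O(n)$. By repeated splitting, it can be permuted arbitrarily at cost $O(n\log(n+1))$.

**Events and Items.** An *event* is a call of **one**, or the opening or closing of a **scope**. At the end of **run** we add a closing event for each variable of $\Gamma$. An execution has $E=O(W)$ events.

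Identify events by their position in the source. There are $O(N)$ possible events, each occurs at most once, and all executions respect a fixed linear order on them. Each event has at most two possible successors. Indeed, the only choice in the event sequence occurs on entering the backpropagator of a `case`, whose first event opens the scope of the chosen branch.

An *item* is a cotangent passed to **one**. It is *due* at the closing event of its variable. Order the variable occurrences of the source first by due event and then by their own event. This gives each occurrence, and thus its item, a static *rank* in $[2^L]$.

It suffices to deliver the items to their closing events in rank order. We then perform exactly the additions of the mutable implementation. The result is a reverse sweep, and by the theorem quoted in Section 2, everything except delivery costs $O(W)$.

### 6.1 Sorting a Block

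**Lemma 6.** *There is code of size $N^{O(1)}$ with the following property. Given hints and any $\ell$ items from a block of $\Delta\ge L^8$ consecutive events, listed in creation order, it sorts them by rank at cost $O(\Delta+\ell\log L)$.*

*Proof.* Put $r=L^5$.

**Classes.** Partition $[2^L]$ into maximal dyadic intervals that contain at most $r$ of the given ranks. Call those containing at least one such rank *classes*. Unless a class is all of $[2^L]$, its parent interval contains more than $r$ ranks. There are at most $\ell/r$ such parents at each depth, so there are at most $1+2L\ell/r$ classes.

**Rounds.** Cut the block into *segments* of $L$ events, the last possibly shorter. We assign the segments to $r$ *rounds* so that each round has at most $4\Delta/r$ events and at most $4L^2$ items of any one class.

A uniformly random assignment works with positive probability. A round expects at least $L^2$ segments, so it exceeds twice its expectation with probability at most $e^{-L^2/3}$. A class meets at most $r$ segments, so $4L$ of them fall in a given round with probability at most $1/(4L)!$. Take a union bound over the $r$ rounds and at most $N$ classes.

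To arrange the items by round, permute the per-segment sublists. This costs $O(\Delta)$.

**Addresses.** Let $M$ be the least power of two with $M\ge8\Delta/r$. Give each item a *label* consisting of its class and a number in $[4L^2]$, with labels distinct within each round. There are $U=O(NL^2)$ possible labels over all executions.

Fix in advance $D=\lceil\log(4UM)\rceil=O(L)$ candidate addresses in $[M]$ for each possible label, so that any set of at most $M/2$ labels can choose distinct addresses. Such a table exists, since a random table violates Hall's condition with probability at most
$$\sum_{s\ge1}U^sM^s2^{-Ds}<1.$$

Choose distinct addresses for the items of each round. An item's address is determined by its variable occurrence and $O(\log L)$ hint bits. These give the depth of its class, the number in its label, and the chosen candidate.

**Replaying the Reads.** Let round $i$ have $\ell_i$ items. Define a permutation $\Pi_i$ on lists of length $M$ as follows. It moves the entry at the address of the $j$th item to position $j$, and places the remaining entries afterwards in their original order.

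To apply $\Pi_i$, bind the list entries to $M$ variables and create one closure over them. Call this closure once for each segment of the round. It reads $O(L)$ hints to select the segment through a decision tree. The code at that leaf knows the segment's variable occurrences. For each, it reads a hint saying whether the occurrence is one of our items. If so, a further decision tree of depth $O(\log L)$ selects the variable at its address. A hinted split supplies the remaining entries.

This costs $O(M+\ell_i\log L)$. Since events have at most two successors, there are only $O(N2^L)=O(N^2)$ possible segments. The code therefore has polynomial size, even with one copy for each of the $O(L)$ possible values of $M$.

**Inverting All Rounds Together.** Let $Y_i$ list the items of round $i$, padded with blanks to length $M$. The list $\Pi_i^{-1}Y_i$ has every item at its address. We compute all these lists as follows.

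1. Start with $M$ empty stacks. For $i=1,\dots,r$, apply $\Pi_i$ to the list of stacks and then push $Y_i$ entrywise.
2. Apply $(\Pi_r\cdots\Pi_1)^{-1}$ using hints, at cost $O(ML)$. Reverse each stack.
3. For $i=1,\dots,r$, pop one layer and then apply $\Pi_i$.

When layer $i$ is popped, it has undergone the permutation
$$\Pi_{i-1}\cdots\Pi_1\,(\Pi_r\cdots\Pi_1)^{-1}\,\Pi_r\cdots\Pi_{i+1}=\Pi_i^{-1}.$$
Collect the popped layers entrywise in $M$ buckets, dropping blanks. The total cost is $O(rM+ML+\ell\log L)=O(\Delta+\ell\log L)$.

**Finishing.** Each bucket holds at most $r$ items. Sort each bucket by class and cut it into one piece per class, at total cost $O(M+\ell\log L)$.

A class occupies at most $4L^2D=O(L^3)$ buckets, so there are $O(L^3+\ell/L)$ pieces. Permuting them into class order costs $O(L^4+\ell)$. Finally, join the pieces of each class and sort its at most $r$ items, at total cost $O(\ell\log L)$. ∎

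### 6.2 Delivering the Items

Put $q=\lceil\sqrt L\rceil$. At level $k$, divide the event sequence into aligned blocks of $2^{qk}$ events. After $O(q)$ levels, one block contains everything. The *level of an item* is the largest $k$ such that its creation and its due event lie in different blocks of level $k$.

For each level $k$, the state holds a buffer and a complete binary tree with $2^q$ leaves. The leaves correspond to the level-$k$ blocks within the current level-$(k+1)$ block, and each stores a list. Hints direct three actions.

- **One.** Add the item to the buffer of its level.
- **End of a block.** Sort the buffer of that level by rank and move it to the block's leaf.
- **Closing event.** Remove the due items, in rank order, from the leaves named by the hints.

An item of level $k$ is due after its own block ends and before the parent block is over. It is therefore in the tree when needed, and leaves are empty before they are reused. Since delivery follows rank order, the next item is always at the head of its list.

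Reaching a buffer or leaf costs $O(q)$. Buffers of level 0 contain at most one item. At higher levels Lemma 6 applies, because $2^q\ge L^8$ for large $N$. The completed blocks of each level have total length at most $E$, and each item is sorted once. Delivery therefore costs
$$O(Eq+E\log L)=O(W\sqrt{\log N}).$$
All hints are functions of the event sequence, which is determined by the branches taken. This proves Theorem 2. ∎

**What Remains Open.** We have not shown how to compute the hints within this time. Without hints, the optimal overhead of polynomial-size pure sweeps lies between $\Omega(\sqrt{\log N}/\log\log N)$ and $O(\log N)$. By Theorem 2, a lower bound with a larger exponent would have to account for the cost of computing control information. Our lower bound also does not cover lazy evaluation, where old objects can come to point to new ones, or dynamically indexed arrays, whose indices would lengthen the trace.

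## 7 Related Work

The closest work is that of Smeding and Vákár [2024]. Their Appendix A shows that one pure implementation, which merges environment maps, has logarithmic overhead. Its example is a straight-line program, for which another pure transformation has constant overhead [Baur and Strassen 1983]. Theorem 1 applies to every reverse sweep in the target language that meets the size bound.

Krawiec et al. [2022] and Smeding and Vákár [2023] also use mutable arrays to remove logarithmic factors, in dual-numbers AD. Brunel, Mazza and Pagani [2020] obtain efficient backpropagation in a pure calculus through an additional rewriting rule, which lies outside call-by-value evaluation.

Pippenger [1997] gave a symbolic on-line problem that takes linear time in Lisp with mutation and $\Omega(n\log n)$ time in pure Lisp. Bird, Jones and de Moor [1997] solved it in linear time using laziness. Our conditions on cotangents play the role of Pippenger's symbolic and on-line conditions. His counting argument uses a task with too many possible behaviours for a fast pure program. It does not apply here: the source is pure, its execution is described by $O(1)$ bits per step, and the sweep may be specialised to it.

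Charging a read to the smallest window that contains both it and the corresponding write is the information-transfer method of Pătraşcu and Demaine [2006]. The telescoping in Section 5.3 follows the idea of Tao's entropy decrement argument [2016]. Our proof combines the two, so that a sweep pays either for reading old data or for repeating old control information.

The identity in Lemma 6 is Montgomery's simultaneous inversion trick [1987], applied to permutations. Inverting a map by evaluating it forwards also underlies the tables of Hellman [1980]. Section 6.2 is a simple reduction from priority queues to sorting; Thorup [2007] gives a general one for the word RAM.
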